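\documentclass[12pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\RR}{\mathbb R}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\dist}{dist}

\title{Dimension-free bounds for isoperimetry on convex hypersurfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} \textit{We prove the Kannan--Lov\'asz--Simonovits (KLS) inequality, with a universal constant, for the surface area measure and the tangential gradient on the boundary of any convex body in $\RR^n$, $n\ge 3$. The recently established inequality for solid bodies is a degenerate case of this statement, and it is also an input to the proof. The new step does not use it: up to a universal factor, Lipschitz functions on a smooth convex body and intrinsically Lipschitz functions on its boundary obey the same moment bounds, of every order.}

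\medskip
\noindent\textbf{Keywords.} Isoperimetric inequalities, convex hypersurfaces, spectral gap, concentration of measure.

\section{Introduction}

Kannan, Lov\'asz and Simonovits \cite{KLS} asked whether, up to a universal factor, the cheapest way of cutting a convex body into two large pieces is by a hyperplane. In analytic terms, let $C_P(\mu)$ be the least constant for which $\Var_\mu(f)\le C_P(\mu)\int|\nabla f|^2d\mu$ for all smooth $f$, and let $\Cov(\mu)$ be the covariance matrix of $\mu$. The conjecture was that every log-concave probability measure on $\RR^n$ satisfies
\begin{equation}\label{kls}
C_P(\mu)\le C\,\|\Cov(\mu)\|_{op}
\end{equation}
with a universal constant $C$.

Klartag \cite{K23} proved (\ref{kls}) with $C\log n$ in place of $C$. Equivalently, the KLS constant satisfies $\psi_n\le C\sqrt{\log n}$, and by Eldan and Klartag \cite{EK} the same bound follows for the constant in Bourgain's slicing problem. Both logarithms have since been removed. The slicing problem was solved by Klartag and Lehec \cite{KL}, using a bound of Guan, and its sharp form in terms of the isotropic constant is proved in \cite{OAI2}. Letwin \cite{Let}, building on Chen and Klartag \cite{CK}, obtained $\psi_n\le C\log^{1/4}n$. Inequality (\ref{kls}) itself was then established by Bizeul, Klartag and Lehec \cite{BKL}, by Song and Zhang \cite{SZ}, and by Balasubramanian and Kasiviswanathan \cite{BK}. A short proof with an explicit constant is presented by E.~Milman \cite{M26}.

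For solid bodies the dependence on the dimension is therefore settled, and we do not lower the numerical constant in (\ref{kls}). We extend the inequality instead to a class of curved spaces which contains the convex bodies as limits.

Let $K\subseteq\RR^n$ be a convex body, that is, a compact convex set with non-empty interior. Write $\lambda_K$ for the uniform probability measure on $K$ and $\sigma_K$ for the normalized surface area measure on $\partial K$. The outer unit normal $N$ is defined $\sigma_K$-almost everywhere, and so is the tangential gradient $\nabla_{\partial K}f=\nabla f-(\nabla f\cdot N)N$. Let $C_P(\partial K)$ be the least constant such that, for all smooth $f:\RR^n\to\RR$,
$$ \Var_{\sigma_K}(f)\le C_P(\partial K)\int_{\partial K}|\nabla_{\partial K}f|^2\,d\sigma_K. $$
We call $K$ \emph{smooth} if $\partial K$ is a $C^\infty$ hypersurface. In that case $1/C_P(\partial K)$ is the first non-zero eigenvalue of the Laplace--Beltrami operator of $\partial K$.

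\begin{theorem}\label{thm1}
For $n\ge3$ and any convex body $K\subseteq\RR^n$,
$$ c\,\|\Cov(\lambda_K)\|_{op}\le\|\Cov(\sigma_K)\|_{op}\le C_P(\partial K)\le C\,\|\Cov(\lambda_K)\|_{op}, $$
where $c,C>0$ are universal constants. In particular $C_P(\partial K)\le C'\|\Cov(\sigma_K)\|_{op}$.
\end{theorem}

Applying the theorem to $K\times[0,\eps]$ and letting $\eps\to0$ gives (\ref{kls}) for $\lambda_K$. Since log-concave measures are limits of marginals of such measures, Theorem \ref{thm1} contains (\ref{kls}), and with it the two bounds of \cite{K23} without the logarithm.

Testing linear functions bounds the first eigenvalue of a hypersurface from above, as in the work of Reilly \cite{Rei}. Theorem \ref{thm1} says that for convex hypersurfaces this test loses only a universal factor. By comparison, the estimate $C_P(\partial K)\le \mathrm{diam}(\partial K)^2/\pi^2$ of Zhong and Yang \cite{ZY} is off by a factor of order at least $n$ when $\lambda_K$ is isotropic. The closest earlier work known to us is by Kolesnikov and Milman. In \cite{KM14} they pass in the opposite direction, using Hardy-type inequalities to bound the Poincar\'e constant of a body by Poincar\'e constants of measures on its boundary. In \cite{KM18} they estimate the spectral gap of the boundary under lower bounds on its curvatures. No curvature bound beyond convexity is assumed here.

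Suppose that $K$ is smooth, and let $d$ be the geodesic distance on $\partial K$. For a Borel set $A\subseteq\partial K$ put $A_r=\{y\in\partial K\,;\,d(y,A)<r\}$, and define
$$ \sigma_K^+(A)=\liminf_{r\to0^+}\frac{\sigma_K(A_r)-\sigma_K(A)}{r},\qquad
\frac1{\psi_{\partial K}}=\inf_A\frac{\sigma_K^+(A)}{\min\{\sigma_K(A),1-\sigma_K(A)\}}, $$
where the infimum is over Borel sets with $0<\sigma_K(A)<1$.

\begin{theorem}\label{thm2}
For $n\ge3$ and any smooth convex body $K\subseteq\RR^n$,
$$ c\,\|\Cov(\sigma_K)\|_{op}^{1/2}\le\psi_{\partial K}\le C\,\|\Cov(\sigma_K)\|_{op}^{1/2}. $$
Moreover, the infimum defining $1/\psi_{\partial K}$ is attained, up to a universal factor, by the intersection of $\partial K$ with a half-space.
\end{theorem}

Both theorems come from a comparison between the body and its boundary whose proof does not use (\ref{kls}). For a probability measure $\mu$ on a metric space and $p\ge1$, set
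$$ M_p(\mu)=\sup\Big\{\big\|f-{\textstyle\int} f\,d\mu\big\|_{L^p(\mu)}\,;\ f\text{ is $1$-Lipschitz}\Big\}. $$
We write $M_p(K)$ for this quantity for $\lambda_K$ with the Euclidean metric, and $M_p(\partial K)$ for $\sigma_K$ with the geodesic metric.

\begin{theorem}[``a body and its boundary concentrate alike'']\label{thm3}
For $n\ge3$, any smooth convex body $K\subseteq\RR^n$ and any $p\ge1$,
$$ c\,M_p(K)\le M_p(\partial K)\le C\,M_p(K)\qquad\text{and}\qquad\psi_{\partial K}\le C\,M_1(K). $$
\end{theorem}

As this holds for every $p$, inequalities stronger than the spectral gap also pass to the boundary. Using the log-Sobolev theorem of the preprint \cite{OAI1}, recalled in Section \ref{sec3}, we obtain:

\begin{corollary}\label{cor}
Let $n\ge3$ and let $K\subseteq\RR^n$ be a smooth convex body. Assume that $a>0$ and $b\in\RR^n$ satisfy $\int\exp(\langle x-b,\theta\rangle^2/a^2)\,d\sigma_K(x)\le2$ for all unit vectors $\theta$. Then for all smooth $f$,
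$$ \Ent_{\sigma_K}(f^2)\le Ca^2\int_{\partial K}|\nabla_{\partial K}f|^2\,d\sigma_K. $$
\end{corollary}

There are two obstacles to Theorem \ref{thm3}. First, geodesic distance can be arbitrarily larger than Euclidean distance, because two sheets of $\partial K$ may be very close to each other. In Section \ref{sec2} we show that passing from one metric to the other costs at most a factor $3$ in measure. Second, a part of $\partial K$ may have substantial area and almost no volume next to it. In Section \ref{sec3} we thicken such a part outwards and then move it into $K$ by displacement interpolation.

We write $|\cdot|$ for the Euclidean norm and for volume, $\dist$ for the Euclidean distance between sets, and $B^n$ for the closed unit ball. The letters $c,C,C'$ stand for positive universal constants, not necessarily the same at each occurrence. When $K$ is fixed we abbreviate $\Sigma=\partial K$, $\sigma=\sigma_K$, $\lambda=\lambda_K$, and we let $V$ and $S$ be the volume and the surface area of $K$.

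\section{Chords and geodesics}\label{sec2}

In this section $K\subseteq\RR^n$ is smooth and $n\ge3$. The shape operator $DN(x)$ is positive semi-definite, so $\Sigma$ has non-negative Ricci curvature by the Gauss equation. Suppose that $y\in K$, and that $x\neq y$ is a local minimum on $\Sigma$ of the function $|\cdot-y|^2$. The first and second order conditions then read
\begin{equation}\label{locmin}
y=x-sN(x)\ \text{ for some } s>0,\qquad 0\le\id-s\,DN(x)\le\id.
\end{equation}
We also use the fact that the nearest-point projection onto $K$ is $1$-Lipschitz. Estimates like the next one are classical in the theory of convex surfaces.

\begin{lemma}\label{lem_normals}
If $x,y\in\Sigma$ and $N(x)\cdot N(y)\ge-1/2$, then $d(x,y)\le5|x-y|$.
\end{lemma}

\begin{proof}
Put $w=N(x)+N(y)$ and $\beta=1+N(x)\cdot N(y)\ge1/2$. Then $w\cdot N(x)=w\cdot N(y)=\beta$ and $|w|^2=2\beta$. With $s=|x-y|/\beta$, consider the polygonal path through $x,\ x+sw,\ y+sw,\ y$. Its first two segments lie in the half-space $\{z\,;\,(z-x)\cdot N(x)\ge0\}$, and the third lies in $\{z\,;\,(z-y)\cdot N(y)\ge0\}$. Hence it avoids the interior of $K$, and its projection onto $K$ is a path in $\Sigma$ from $x$ to $y$. The length of the latter is at most $|x-y|(1+2\sqrt{2/\beta})\le5|x-y|$.
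\end{proof}

For $A\subseteq\Sigma$ let $A^r=\{y\in\Sigma\,;\,\dist(y,A)<r\}$ be its Euclidean neighborhood. Clearly $A_r\subseteq A^r$. The following proposition is a converse at the level of measure. Its proof is a contact-set argument in the spirit of Alexandrov, Bakelman and Pucci.

\begin{proposition}\label{prop_key}
For any Borel set $A\subseteq\Sigma$ and any $r>0$,
$$ \sigma(A^r)\le3\,\sigma(A_{15r}). $$
\end{proposition}

\begin{proof}
The normal line at $x\in\Sigma$ passes through the interior of $K$. It therefore meets $\Sigma$, transversally, at exactly one other point
$$ \Phi(x)=x-s(x)N(x),\qquad s(x)>0. $$
By the implicit function theorem $\Phi$ is smooth. The differential $D\Phi(x)$, followed by the orthogonal projection onto $N(x)^\perp$, equals $\id-s(x)DN(x)$. Consequently the Jacobian of $\Phi$ is
$$ \frac{|\det(\id-s(x)DN(x))|}{|N(x)\cdot N(\Phi(x))|}, $$
and it is at most $2$ on the closed set
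$$ G=\big\{x\in\Sigma\,;\ \id-s(x)DN(x)\ge0,\ \ N(x)\cdot N(\Phi(x))\le-1/2\big\}. $$
By the area formula, it suffices to prove that
\begin{equation}\label{incl}
A^r\setminus A_{15r}\subseteq\Phi(G\cap A_{10r}).
\end{equation}

Let $y\in A^r\setminus A_{15r}$. Pick $x_0\in A$ and $\rho$ with $|x_0-y|<\rho<r$. Since $d(x_0,y)\ge15r$, Lemma \ref{lem_normals} gives $N(x_0)\cdot N(y)<-1/2$. Consider the compact sets
\begin{gather*}
E=\{z\in\Sigma\,;\,|z-y|\le\rho\},\\
E_0=\{z\in E\,;\,d(z,x_0)\le10\rho\},\qquad E_1=\{z\in E\,;\,d(z,y)\le5\rho\}.
\end{gather*}
The sets $E_0$ and $E_1$ are disjoint because $15\rho<d(x_0,y)$. They also cover $E$. Indeed, three unit vectors cannot have all their scalar products below $-1/2$. Thus any $z\in E$ satisfies $N(z)\cdot N(x_0)\ge-1/2$ or $N(z)\cdot N(y)\ge-1/2$, and Lemma \ref{lem_normals} applies.

Let $x$ minimize $|\cdot-y|$ over $E_0$, a set which contains $x_0$ and not $y$. Then $|x-y|<\rho$ and $x\notin E_1$, so a neighborhood of $x$ in $\Sigma$ is contained in $E\setminus E_1=E_0$. Hence $x$ is a local minimum of $|\cdot-y|^2$ on $\Sigma$. By (\ref{locmin}) we have $y=\Phi(x)$ and $\id-s(x)DN(x)\ge0$. Since $x\notin E_1$, Lemma \ref{lem_normals} shows that $N(x)\cdot N(y)<-1/2$. Thus $x\in G$. Finally, $x\in E_0\subseteq A_{10r}$, which proves (\ref{incl}).
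\end{proof}

Proposition \ref{prop_key} alone does not prevent $\Sigma$ from consisting of two or three pieces that are far apart. This is excluded by the curvature of $\Sigma$, through Klartag's needle decomposition \cite[Theorems 1.2 and 1.5]{K17}, which we use in the following form. Let $\sigma$ be the normalized volume of a closed connected Riemannian manifold of dimension at least two with non-negative Ricci curvature. Let $g$ be a bounded, nowhere vanishing Borel function with $\int g\,d\sigma=0$. Then there are a $1$-Lipschitz function $u$ and a disintegration $\sigma=\int\sigma_I\,d\nu(I)$ into probability measures such that, for $\nu$-almost every $I$:
\begin{enumerate}
\item[(i)] $I$ is a minimizing geodesic on which $u$ is an arclength parameter;
\item[(ii)] $\sigma_I$ is carried by $I$ and has a log-concave density $\rho_I$ in this parameter;
\item[(iii)] $\int g\,d\sigma_I=0$.
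\end{enumerate}

\begin{lemma}\label{lem_needle}
Let $A\subseteq\Sigma$ be a Borel set with $v=\sigma(A)\in(0,1)$, and put $h=\sigma^+(A)/\min\{v,1-v\}$. Then there is a $1$-Lipschitz function $u$ on $(\Sigma,d)$ such that $\sigma(u\in J)\le h|J|$ for every interval $J\subseteq\RR$.
\end{lemma}

\begin{proof}
Apply the decomposition to $g=1_A-v$, so that $\sigma_I(A)=v$ for almost every $I$. The isoperimetric (Cheeger) ratio of any set under a log-concave density $\rho$ on the line is at least $2\rho(m)$, where $m$ is the median \cite[Proposition 4.1]{Bob}. Moreover $2\rho(m)\ge\sup\rho$, because $\rho$ is a concave function of the quantile. By Fatou's lemma,
$$ \sigma^+(A)\ge\int\sigma_I^+(A\cap I)\,d\nu(I)\ge\min\{v,1-v\}\int\sup\rho_I\,d\nu(I). $$
On the other hand, (i) and (ii) give $\sigma(u\in J)\le|J|\int\sup\rho_I\,d\nu(I)$.
\end{proof}

\section{Dimension-free bounds on the boundary}\label{sec3}

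We continue to assume that $K$ is smooth. For $z\in K$ let $\delta(z)=\dist(z,\Sigma)$, and let $\pi(z)$ be the nearest point of $\Sigma$, which is unique for almost every $z$. Let $\tau(x)$ be the largest $s$ for which $\delta(x-sN(x))=s$. In normal coordinates,
\begin{equation}\label{normal}
\int_K g(z)\,dz=\int_\Sigma\int_0^{\tau(x)}g(x-sN(x))\,J(x,s)\,ds\,dx,
\end{equation}
where $J(x,s)=\det(\id-sDN(x))\in[0,1]$ by (\ref{locmin}). Set
$$ t=\frac{V}{2S}\qquad\text{and}\qquad L=\{z\in K\,;\,\delta(z)\ge t\}. $$
Then $L+tB^n\subseteq K$, and (\ref{normal}) shows that $|L|\ge V-tS=V/2$.

We write $W_\alpha$ for the Wasserstein distance of order $\alpha$, and $\lambda_E$ for the uniform probability measure on a set $E$. We need McCann's displacement interpolation for the cost $|x-y|^\alpha$ with $\alpha>1$; see \cite[Theorem 6.2.7 and the proof of Proposition 9.3.9]{AGS}. Let $T$ be the optimal map from $\lambda_L$ to $\lambda_E$, where $E$ is bounded. Almost everywhere, its approximate differential $DT$ has non-negative eigenvalues and determinant $|E|/|L|$. For $0<s<1$, the image $\nu$ of $\lambda_L$ under $T_s=(1-s)\id+sT$ has density $1/(|L|\det DT_s(x))$ at the point $T_s(x)$. Since $\det DT_s\ge(\det DT)^s$, we have
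\begin{equation}\label{interp}
\frac{d\nu}{dx}\le|L|^{-(1-s)}|E|^{-s}\qquad\text{and}\qquad W_\alpha(\lambda_L,\nu)=s\,W_\alpha(\lambda_L,\lambda_E).
\end{equation}

\begin{lemma}\label{lem_dist}
Let $q\ge p\ge1$. If $E,F\subseteq K+tB^n$ are Borel sets of volume at least $e^{-q}V/2$, then
$$ \dist(E,F)\le24\,\frac qp\,M_p(K). $$
The same bound holds for Borel sets $E,F\subseteq\Sigma$ with $\sigma(E),\sigma(F)\ge e^{-q}$.
\end{lemma}

\begin{proof}
Take $s=p/(2q)\le1/2$ and let $\nu$ be as in (\ref{interp}). The measure $\nu$ is supported in
$$ (1-s)L+s(K+tB^n)\subseteq(1-s)(L+tB^n)+sK\subseteq K, $$
and $\nu\le2e^{p/2}\lambda$. Also $\lambda_L\le2\lambda$. If a probability measure satisfies $\mu\le D\lambda$, then Kantorovich duality and H\"older's inequality give $W_1(\mu,\lambda)\le D^{1/p}M_p(K)$. Therefore
$$ W_1(\lambda_L,\nu)\le(2+2\sqrt e)M_p(K)\le6M_p(K). $$
Together with (\ref{interp}), this yields
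$$ W_1(\lambda_L,\lambda_E)\le s^{-1}W_\alpha(\lambda_L,\nu)\le s^{-1}\big(\mathrm{diam}(K)^{\alpha-1}\cdot6M_p(K)\big)^{1/\alpha}. $$
Letting $\alpha\to1$ we get $W_1(\lambda_L,\lambda_E)\le12(q/p)M_p(K)$. The same holds for $F$, and $\dist(E,F)\le W_1(\lambda_E,\lambda_F)$. This proves the first claim.

For $E\subseteq\Sigma$ put $\hat E=\{x+sN(x)\,;\,x\in E,\ 0\le s\le t\}$. The map $(x,s)\mapsto x+sN(x)$ is injective with Jacobian at least one, so $|\hat E|\ge tS\sigma(E)=\sigma(E)V/2$. The projection onto $K$ maps $\hat E$ to $E$ and $\hat F$ to $F$. Hence $\dist(E,F)\le\dist(\hat E,\hat F)$, and the second claim follows from the first.
\end{proof}

\begin{lemma}\label{lem_moments}
Let $\mu$ be a probability measure on a metric space, and let $p\ge1$ and $D>0$. Assume that for every $q\ge p$, any two Borel sets of measure at least $e^{-q}$ are at distance at most $Dq/p$. Then $M_r(\mu)\le6Dr/p$ for all $r\ge p$.
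\end{lemma}

\begin{proof}
Let $f$ be $1$-Lipschitz with median $m$. The assumption gives $\mu(|f-m|>Dq/p)\le2e^{-q}\le e^{1-q}$ for $q\ge p$. Hence $|f-m|$ is stochastically dominated by $(D/p)\max\{p,1+\xi\}$, where $\xi$ is a standard exponential variable. So $\|f-m\|_r\le(D/p)(p+1+r)\le3Dr/p$. Replacing the median by the mean costs a factor $2$.
\end{proof}

Applied to subsets of $K$, the two lemmas show that
\begin{equation}\label{regular}
M_r(K)\le C\,\frac rp\,M_p(K)\qquad\qquad(r\ge p\ge1).
\end{equation}
The next lemma compares the tails of linear functions under $\lambda$ and under $\sigma$.

\begin{lemma}\label{lem_half}
For any convex body $K$, smooth or not, and any closed half-space $H$,
$$ \sigma(H)\ge\lambda(H)^2/4. $$
\end{lemma}

\begin{proof}
We may assume that $\lambda(H)>0$. Fix a unit vector $\theta$ and let $P$ be the orthogonal projection onto $\theta^\perp$. For $z\in PK$, let $w(z)$ be the length of the chord of $K$ above $z$. The function $w$ is concave and non-negative with integral $V$, so Berwald's inequality \cite{Ber} gives $\int_{PK}w^2\le2V^2/|PK|$. By the Cauchy--Schwarz inequality,
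$$ |K\cap H|^2\le\Big(\int_{P(K\cap H)}w\Big)^2\le2V^2\,\frac{|P(K\cap H)|}{|PK|}. $$
Thus $|P(K\cap H)|\ge\frac12\lambda(H)^2|PK|$. We average over $\theta$ and use Cauchy's formula, to find that the surface area of $K\cap H$ is at least $\frac12\lambda(H)^2S$. The boundary of $K\cap H$ is covered by $\Sigma\cap H$ and $K\cap\partial H$. The second set is contained in the orthogonal projection of the first onto $\partial H$, so it accounts for at most half of their total area.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
Let $p\ge1$ and $q\ge\max\{p,2\}$, and let $A\subseteq\Sigma$ satisfy $\sigma(A)\ge e^{-q}$. Put $r=25(q/p)M_p(K)$. The set $\Sigma\setminus A^r$ is at Euclidean distance at least $r$ from $A$, so by Lemma \ref{lem_dist} its measure is less than $e^{-2}$. Proposition \ref{prop_key} then gives
\begin{equation}\label{weak}
\sigma(A_R)\ge\frac{1-e^{-2}}3>0.28\qquad\text{for}\quad R=375\,\frac qp\,M_p(K).
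\end{equation}

We first bound $\psi=\psi_{\partial K}$. Take any Borel set whose ratio $h$ in Lemma \ref{lem_needle} is finite, and let $u$ be the function provided by that lemma. The law of $u$ has no atoms, so there is $a$ with $\sigma(u\le a)=e^{-2}$. Apply (\ref{weak}) to the set $\{u\le a\}$ with $p=1$ and $q=2$, so that $R=750M_1(K)$. Since $u$ is $1$-Lipschitz,
$$ \frac17<0.28-e^{-2}\le\sigma(a<u\le a+R)\le hR. $$
Therefore
\begin{equation}\label{cheeger}
\psi\le5250\,M_1(K).
\end{equation}

We return to a general set $A$ as in (\ref{weak}). The function $F(s)=\sigma(A_s)$ is non-decreasing, and $F'\ge\min\{F,1-F\}/\psi$ almost everywhere. If $F$ stayed at most $1/2$ on $[R,R+2\psi]$, it would grow by at least $1/2$ on that interval, which is impossible. So $\sigma(A_{R+2\psi})>1/2$. It follows that any two sets of measure at least $e^{-q}$ are at geodesic distance at most
$$ 2R+4\psi\le C\,\frac qp\,M_p(K). $$
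The range $p\le q<2$ follows from the case $q=2$. Lemma \ref{lem_moments} now gives $M_p(\partial K)\le CM_p(K)$.

For the reverse inequality, assume first that $p\ge4$, and put $r=p/4$ and $M=M_p(\partial K)$. By the Brunn--Minkowski inequality, the function $s\mapsto|\{\delta\ge s\}|$ is log-concave. At $0$ it has value $V$ and derivative $-S$, so it is at most $Ve^{-sS/V}$. Hence $\int_K\delta\le V^2/S$. Let $m(x)=\int_0^{\tau(x)}J(x,s)\,ds$. Since $0\le J\le1$, we have $m(x)^2\le2\int_0^{\tau(x)}sJ(x,s)\,ds$, and (\ref{normal}) shows that $\int_\Sigma m^2\le2V^2/S$. Consequently, for any $g\ge0$ on $\Sigma$,
\begin{equation}\label{push}
\int_K g\circ\pi\,d\lambda=\frac1V\int_\Sigma g\,m\le\sqrt2\,\|g\|_{L^2(\sigma)}.
\end{equation}

Next let $\ell(x)=x_1-\int x_1\,d\sigma$. Lemma \ref{lem_half} and Markov's inequality give
$$ \lambda(|\ell|\ge s)\le4\sqrt{\sigma(|\ell|\ge s)}\le4(M/s)^{2r}, $$
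and by integration $\|\ell\|_{L^r(\lambda)}\le5M$. On a chord of $K$ of length $2w$ parallel to the first axis, we have $\delta\le w$, while the average of $|\ell|^r$ is at least $w^r/(r+1)$. Hence $\|\delta\|_{L^r(\lambda)}\le2\|\ell\|_{L^r(\lambda)}\le10M$.

Now let $f$ be $1$-Lipschitz on $K$ with $\int f\,d\sigma=0$. Its restriction to $\Sigma$ is $1$-Lipschitz for $d$. Using (\ref{push}) with $g=|f|^r$,
$$ \|f\|_{L^r(\lambda)}\le\|\delta\|_{L^r(\lambda)}+\|f\circ\pi\|_{L^r(\lambda)}\le10M+\sqrt2\,\|f\|_{L^{2r}(\sigma)}\le12M. $$
So $M_r(K)\le24M$, and (\ref{regular}) gives $M_p(K)\le CM_p(\partial K)$.

For $1\le p<4$ we use the case $p=4$ together with E.~Milman's theorem \cite{M09}. That theorem implies $M_4\le CM_1$ on any closed connected manifold with non-negative Ricci curvature.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm1} and \ref{thm2}]
Write $\kappa=\|\Cov(\lambda)\|_{op}$. For smooth $K$, Cheeger's inequality \cite{Ch} together with (\ref{cheeger}) and (\ref{kls}) gives
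\begin{equation}\label{upper}
C_P(\partial K)\le4\psi_{\partial K}^2\le C\,M_1(K)^2\le C\,C_P(\lambda)\le C'\kappa.
\end{equation}
The bound $C_P(\partial K)\le C'\kappa$ extends to all convex bodies by approximation, as explained in the Appendix. Testing linear functions gives $\|\Cov(\sigma)\|_{op}\le C_P(\partial K)$.

Let $\ell(x)=x\cdot\theta$, where $|\theta|=1$ and $\Var_\lambda(\ell)=\kappa$, and let $a<b$ be the quartiles of $\ell$ under $\lambda$. A log-concave density on the line with variance $\kappa$ is bounded by $\kappa^{-1/2}$, so $b-a\ge\sqrt\kappa/2$. By Lemma \ref{lem_half}, each of the sets $\{\ell\le a\}$ and $\{\ell\ge b\}$ has $\sigma$-measure at least $1/64$. Thus
$$ \Var_\sigma(\ell)\ge(b-a)^2/64^2\ge c\kappa, $$
which completes the proof of Theorem \ref{thm1}.

Assume again that $K$ is smooth. The monotone function $F(s)=\sigma(\ell\le s)$ has a point of differentiability $s\in(a,b)$ with $F'(s)\le1/(b-a)$. Since $\ell$ is $1$-Lipschitz, the set $A=\Sigma\cap\{\ell\le s\}$ satisfies $\sigma^+(A)\le F'(s)$. Therefore
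$$ \frac1{\psi_{\partial K}}\le\frac{\sigma^+(A)}{\min\{\sigma(A),1-\sigma(A)\}}\le\frac{128}{\sqrt\kappa}\le\frac{C}{\psi_{\partial K}}, $$
where the last step is (\ref{upper}). As $\kappa$ is comparable to $\|\Cov(\sigma)\|_{op}$, Theorem \ref{thm2} follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Theorem 1.1 of \cite{OAI1} states the following. Let $\mu$ be a centered log-concave probability measure with a density, and assume that $\int e^{\langle x,\theta\rangle^2/a^2}d\mu\le2$ for all unit vectors $\theta$. Then $\Ent_\mu(f^2)\le Ca^2\int|\nabla f|^2d\mu$ for all compactly supported smooth $f$.

By Lemma \ref{lem_half} and our assumption,
$$ \lambda\big(|\langle x-b,\theta\rangle|\ge s\big)\le4\sqrt2\,e^{-s^2/(2a^2)}. $$
So after centering, $\lambda$ satisfies the hypothesis of that theorem with $Ca$ in place of $a$. Herbst's argument gives $M_p(K)\le Ca\sqrt p$, and Theorem \ref{thm3} gives $M_p(\partial K)\le Ca\sqrt p$ for all $p\ge1$. Hence $1-\sigma(A_r)\le e^{-cr^2/a^2}$ whenever $\sigma(A)\ge1/2$.

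On a manifold with non-negative Ricci curvature, this concentration bound implies that $\sigma^+(A)\ge(c/a)\,v\sqrt{\log(1/v)}$, where $v=\min\{\sigma(A),1-\sigma(A)\}$; see E.~Milman \cite[Theorem 1.1]{M10}. This isoperimetric inequality implies the log-Sobolev inequality with constant $Ca^2$, by Ledoux \cite{Led}.
\end{proof}

\section{Remarks}

The inequalities for the body and for its boundary are the endpoints of a family that holds with a single constant. The Dirichlet form below is that of a Brownian motion which is sticky at $\partial K$ and diffuses along it. Its spectral gap was studied by Konarovskyi, Marx and von Renesse \cite{KMR}.

\begin{proposition}
Let $n\ge3$, let $K\subseteq\RR^n$ be a convex body and let $0\le\alpha\le1$. Then for all smooth $f$,
$$ \Var_{\alpha\lambda+(1-\alpha)\sigma}(f)\le C\|\Cov(\lambda)\|_{op}\Big(\alpha\int_K|\nabla f|^2d\lambda+(1-\alpha)\int_{\partial K}|\nabla_{\partial K}f|^2d\sigma\Big). $$
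\end{proposition}

\begin{proof}
Denote the two integrals by $\mathcal E_\lambda$ and $\mathcal E_\sigma$, and put $\kappa=\|\Cov(\lambda)\|_{op}$ and $\eps=2V/S$. A probability density on the line with variance $\kappa$ has supremum at least $(12\kappa)^{-1/2}$. The surface area $S$ is at least twice the area of any hyperplane section of $K$. Hence $\eps^2/12\le\kappa$, and the uniform measure on $K\times[0,\eps]$ has covariance of norm $\kappa$.

Apply Theorem \ref{thm1} to this cylinder and to the function $(x,s)\mapsto f(x)$. The two bases carry half of the surface area, so we obtain the case $\alpha=1/2$. In particular, $\Delta=\int f\,d\lambda-\int f\,d\sigma$ satisfies $\Delta^2\le C\kappa(\mathcal E_\lambda+\mathcal E_\sigma)$. For general $\alpha$, the variance equals
$$ \alpha\Var_\lambda(f)+(1-\alpha)\Var_\sigma(f)+\alpha(1-\alpha)\Delta^2. $$
The first two terms are bounded by (\ref{kls}) and Theorem \ref{thm1}. For the third, note that $\alpha(1-\alpha)(\mathcal E_\lambda+\mathcal E_\sigma)\le\alpha\mathcal E_\lambda+(1-\alpha)\mathcal E_\sigma$.
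\end{proof}

The factor $3$ in Proposition \ref{prop_key} cannot be replaced by a number below $2$, as one sees by taking $A$ to be one face of a very thin, smoothed disc.

Theorem \ref{thm1} does not extend to submanifolds of higher codimension with non-negative Ricci curvature. A closed curve of length $\Lambda$ in the unit ball of $\RR^3$ has bounded covariance, while its Poincar\'e constant is $(\Lambda/2\pi)^2$.

We do not know whether the analogue of Theorem \ref{thm1} holds for the cone measure of a centered convex body, which is considered in \cite{KM14}. The curvature condition used in Lemma \ref{lem_needle} need not hold for that measure.

\section{Appendix}

We extend the bound $C_P(\partial K)\le C'\|\Cov(\lambda_K)\|_{op}$ from smooth convex bodies to arbitrary ones. Choose smooth convex bodies $K_j$ converging to $K$ in the Hausdorff metric \cite[Section 3.4]{Sch}. Then $\Cov(\lambda_{K_j})\to\Cov(\lambda_K)$.

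The image of the surface area measure under $x\mapsto(x,N(x))$ is the support measure of order $n-1$ on $\RR^n\times S^{n-1}$. It depends weakly continuously on the body \cite[Theorem 4.2.1]{Sch}. For a fixed smooth $f:\RR^n\to\RR$, the functions
$$ f(x),\qquad f(x)^2,\qquad|\nabla f(x)|^2-(\nabla f(x)\cdot\theta)^2 $$
are continuous in $(x,\theta)$, and all the measures involved are supported in a common compact set. Both sides of the Poincar\'e inequality on $\partial K_j$ therefore converge to the corresponding quantities on $\partial K$, and the inequality passes to the limit.

\end{document}
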